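\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\prox}{\operatorname{\mathbf{prox}}}

\begin{document}

\title{An Inertial Block Forward-Backward Iteration That Is Order-Optimal on Every Prescribed Asynchronous Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated block-coordinate methods typically need the blocks to be updated together, in a regular pattern, or in random order. Agents with different and changing speeds offer none of these. We ask how accurately a smooth convex function plus a block-separable convex term can be minimized when the order and timing of the updates are arbitrary. Each update consists of one partial gradient and one proximal step, and the run ends with one round in which all agents answer.

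For every schedule given in advance, and for general Lipschitz constants $L(S)$ of the gradient along sets $S$ of blocks, we determine the dimension-free minimax error up to absolute constants. For objectives with a strong convexity modulus $\mu\le\min_iL(\{i\})$ we determine the exponent of the linear rate in the same sense. The bounds are attained in expectation by a forward-backward iteration with inertia on several time scales. Only its read points are random, and for a quadratic smooth term it can be made deterministic. A version that does not know the schedule attains the convex bound up to a logarithmic factor. For fixed computation times $\tau_1\ge\dots\ge\tau_N$, the optimal error at time $\Theta\ge\tau_1$ from initial distance $R$ is of order $R^2\Theta^{-2}\sum_i\tau_i^2\big(L(\{1,\dots,i\})-L(\{1,\dots,i-1\})\big)$.
\end{abstract}

\section{Introduction}

Inertia and asynchrony address two different weaknesses of decomposition methods. Inertia reduces the number of iterations. Asynchrony keeps fast agents from waiting for slow ones. It is natural to want both gains at once.

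Stathopoulos and Jones~\cite{SJ} considered this for agents that update in an arbitrary order, with no underlying probability distribution. In their proximal gradient instance, an update uses one partial gradient at an outdated point, an inertial term and one proximal step. They proved linear convergence under bounded delays and observed that inertia helps in practice. Their analysis, however, treats it as a perturbation. They asked whether strong convexity can be dropped, whether a momentum sequence like Nesterov's can be used, and whether inertia provably improves the rate.

A bound in terms of the largest delay would say little here, because a synchronous accelerated method that waits for all agents already has such a bound. The substantial question is \emph{how much accuracy a given asynchronous schedule permits, and which method reaches it}. The difficulty is that partial gradients taken at different points do not combine into a linear minorant of a non-quadratic function. Acceleration is sensitive to the resulting errors.

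We answer this question up to absolute constants for every schedule that is given in advance and ends with a common round. The answer is a number $\cE$, computed from the schedule and from the smoothness of the objective along sets of blocks. An inertial iteration, different from that of~\cite{SJ}, has expected error $O(\cE R^2)$. In high dimension, no method that sees the smooth term only through the scheduled partial gradients does better.

Section~\ref{sec:def} defines $\cE$, and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prob} presents the iteration and the contributions. Sections~\ref{sec:conv} and~\ref{sec:low} give the steps of the upper and lower bounds, with details in the Appendices. Sections~\ref{sec:conn} and~\ref{sec:app} treat particular schedules and a dispatch problem.

\section{Definitions and Notation}\label{sec:def}

Let $\Hil=\Hil_1\times\dots\times\Hil_N$ be a product of Euclidean spaces and $[N]=\{1,\dots,N\}$. We write $x[i]$ for block $i$ of $x$, and $\nabla_if$ for block $i$ of a gradient. The letters $c,C$ denote positive absolute constants. For convex differentiable $f$, put $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

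\begin{definition}[Profile]
A \emph{profile} is a set function $L(S)=\max_{\ell\in\mathcal P}\sum_{i\in S}\ell_i$, where $\mathcal P\subset\reals^N_+$ is compact and $L_{\min}:=\min_iL(\{i\})>0$. Put $\bar L=L([N])$. A convex differentiable $f$ is \emph{$L$-smooth} if, for every $S\subset[N]$, it has an $L(S)$-Lipschitz gradient as a function of the blocks in $S$, whatever the values of the other blocks.
\end{definition}

Profiles are monotone and subadditive. $L$-smoothness is equivalent to
\begin{equation}\label{eq:coco}
\sum_{i\in S}\|\nabla_if(x)-\nabla_if(y)\|^2\le 2L(S)\,D(x,y)\qquad\text{for all }S,x,y.
\end{equation}
To obtain~\eqref{eq:coco}, take a gradient step along $S$ on the nonnegative function $D(\cdot,y)$. For the converse, add~\eqref{eq:coco} to its copy with $x$ and $y$ exchanged. By~\eqref{eq:coco}, the best constants of any smooth convex $f$ are a supremum of additive set functions, so the form required of $L$ is no restriction. Familiar cases are one global constant, the blockwise constants $L(S)=\sum_{i\in S}L_i$, and the minimum of the two.

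\begin{definition}[Schedule]
Time is divided into \emph{slots} $1,\dots,K$ of arbitrary durations. At time $k$, the end of slot $k$, the agents in a set $\cA_k\subset[N]$ make \emph{contact} with a coordinator. We require $\cA_K=[N]$. The contacts of an agent cut the slots into intervals $J_1,\dots,J_n$, its \emph{jobs}. Its \emph{windows} are $W_j=J_j\cup J_{j+1}$, with $J_{n+1}=\emptyset$.
\end{definition}

An agent is \emph{silent} on an interval $H$ of slots if $H$ lies within one of its jobs. Let $\Lambda(H)$ be the value of $L$ on the set of agents silent on $H$. It equals $\bar L$ for a single slot and cannot increase when $H$ grows.

\begin{definition}[Rounds and complexity]
For $0\le\lambda<\bar L$, cut the slots from left to right into intervals $Q$, each as long as possible subject to $\Lambda(Q)>\lambda$. These are the \emph{$\lambda$-rounds}, and $\cR_\lambda$ is their collection. The \emph{complexity} of the schedule is
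\begin{equation}\label{eq:E}
\cE=\min_{\nu}\int_0^{\bar L}\sum_{Q\in\cR_\lambda}\nu(Q)^3\,d\lambda,
\end{equation}
where $\nu$ ranges over the probability vectors on the slots.
\end{definition}

A $\lambda$-round ends once the agents not yet heard from have joint smoothness at most $\lambda$. The $0$-rounds are ordinary synchronous rounds. If all agents make contact at all times, then $\cE=\bar L/K^2$.

\section{Related work}\label{sec:rel}

\subsection{Asynchronous and accelerated block methods.}
Non-accelerated asynchronous iterations are analyzed in~\cite{BT,ARock,FJ}. Accelerated coordinate methods usually sample the blocks at random~\cite{FR,NS,AQRY}, and A2BCD~\cite{HFY} extends this approach to bounded delays. Accelerated cyclic methods~\cite{BeT,LSD} visit every block once per cycle. Sun and Ye~\cite{SY} showed that cyclic coordinate descent can be much slower than its randomized version.

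\subsection{Different rates for different components.}
Two summands~\cite{LO} or two blocks~\cite{KGM} can each be evaluated at the rate suggested by its own smoothness. Separate evaluation bounds for multiblock saddle-point problems are studied in~\cite{Ng}. Closest in spirit to our iteration is that of Zhang and Jaillet~\cite{ZJ}. They update dual blocks periodically at different rates under a bilinear coupling, and their bounds involve averages of the periods. Here the coupling is a general smooth convex function and the schedule need not be periodic. Lower bounds with delayed gradients appear in~\cite{ASS,WW}. Optimal time complexities for workers that compute full stochastic gradients appear in~\cite{TR,Ty}.

\subsection{Borrowed techniques.}
We correct an averaged iterate after a block update, as in~\cite{FR}, and compare with an undelayed sequence, as in~\cite{Mania}. Reading at a random point of a trajectory is the idea of the randomized midpoint method~\cite{SL}. Convexity inequalities between non-consecutive iterates are standard in~\cite{DT,LRP}. The lower bound uses random hidden directions~\cite{WS}, a Haar-type decomposition and Moser's logarithmic estimate~\cite{Moser}.

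\section{Problem description}\label{sec:prob}

\subsection{Asynchronous updates.}
We consider
\begin{equation}\label{eq:prob}
\text{minimize}\quad F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^Ng_i(x[i]).
\end{equation}

\begin{assumption}\label{ass:1}
The function $f$ is convex and $L$-smooth for a known profile $L$. Each $g_i$ is closed, proper and convex. There is a minimizer $x_*$, and the starting point satisfies $\|x_0-x_*\|\le R$.
\end{assumption}

\begin{assumption}\label{ass:2}
The schedule does not depend on the random choices of the method.
\end{assumption}

At each contact an agent delivers its previous answer and receives a new request. A request costs one evaluation of $\nabla_if$ and one proximal step on $g_i$. The answers to the requests made at time $K$ are collected in a \emph{closing round}. Physically, the coordinator stops iterating, sends each agent one last request when it becomes free, and waits. The coordinator has no other access to $f$, and its own arithmetic is not counted.

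\subsection{An iteration with inertia on several time scales.}
The iteration is tuned by a \emph{plan}, which consists of:
\begin{itemize}
\item a nonempty set of slots in which the coordinator takes a \emph{step}, the steps being numbered $t=1,\dots,T$;
\item a clock $0=s_0<s_1<s_2<\cdots$;
\item a locally finite indexed family of finite intervals $I$ of positive integers, which may extend beyond $T$, with weights $w_I\ge0$ and lengths $|I|=s_{\max I}-s_{\min I-1}$;
\item for every window $W$ that contains a step, an interval $I(W)$ containing all the steps of $W$.
\end{itemize}
Let $S_I$ be the set of agents having a window assigned to $I$. The plan is \emph{admissible with load $P$} if
\begin{equation}\label{eq:adm}
w_I\ge L(S_I)\ \text{ for all }I,\qquad \sum_{I\ni t}w_I|I|^2\le P\ \text{ for all }t\le T.
\end{equation}
Put $A_t=s_t^2/(32P)$ and $a_t=A_t-A_{t-1}$. For a job, window or interval $X$, let $a(X)$ be the sum of $a_t$ over its steps, including for an interval those beyond $T$. For $l\le t\le T$, define
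\[
\kappa_I=8w_I\,a(I),\qquad \beta_{l,t}=a_l\sum_{I\ni l,t}\kappa_I,\qquad B_t=A_t-\sum_{l<t}\beta_{l,t}.
\]

\begin{algorithm}[H]
\caption{Agent $i$}\label{alg:agent}
\begin{algorithmic}
\STATE Initialize $\zeta_0=x_0[i]$.
\STATE On the $j$-th request $(\gamma,x_{\rm read})$, compute $\zeta_j=\prox_{\gamma g_i}\big(\zeta_{j-1}-\gamma\nabla_if(x_{\rm read})\big)$.
\STATE If $\gamma=0$, no point is needed and $\zeta_j=\zeta_{j-1}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Coordinator}\label{alg:coord}
\begin{algorithmic}
\STATE Initialize $z=x_0$, $v_0=0$.
\FOR{$k=1,\dots,K$}
\IF{step $t$ is taken in slot $k$}
\STATE Let $z_t=z$, and let $q_t$ be the sum of the corrections filed under intervals with $\max I=t-1$.
\STATE Set $v_t=v_{t-1}+a_tz_t+q_t$, $\;y_t=v_t/A_t$, and
\begin{equation}\label{eq:inertia}
x_t=y_t+\frac1{B_t}\sum_{l<t}\beta_{l,t}\,(y_t-x_l).
\end{equation}
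\ENDIF
\FOR{each $i\in\cA_k$, whose job $J_j$ ends now}
\STATE If $j\ge2$, receive $\zeta_{j-1}$, file the correction $a(W_{j-1})(\zeta_{j-1}-z[i])$ to block $i$ under $I(W_{j-1})$, and set $z[i]=\zeta_{j-1}$.
\STATE Send $\gamma=a(J_j)$ and $x_{\rm read}=x_\rho$, where $\rho$ is a fresh random step of $J_j$ with $\Pr(\rho=l)=a_l/\gamma$.
\ENDFOR
\ENDFOR
\STATE Receive each agent's last answer $\zeta_n$ and file $a(W_n)(\zeta_n-z[i])$ under $I(W_n)$.
\STATE Let $q_{T+1}$ be the sum of all corrections not yet used. Output $\hat x=(v_T+q_{T+1})/A_T$.
\end{algorithmic}
\end{algorithm}

Some remarks on the scheme:
\begin{itemize}
\item An agent's stepsize is the weight accumulated during its previous job. The correction replaces, after the fact, the outdated block that the coordinator used meanwhile. A window without steps has zero correction.
\item Equation~\eqref{eq:inertia} extrapolates away from earlier iterates. Each interval $I$ provides one inertial term, which can be stored as a running sum.
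\item The order of the agents is never randomized. Only the read point is random.
\item If $f$ is quadratic, we may send $x_{\rm read}=\sum_{l\in J_j}a_lx_l/\gamma$ instead. All upper bounds below then hold deterministically.
\end{itemize}

\subsection{Main contribution of the paper.}
Under Assumptions~\ref{ass:1} and~\ref{ass:2} we prove the following.
\begin{enumerate}
\item \emph{For every known schedule and every profile, the dimension-free minimax error is of order $\cE R^2$.} If $F$ is $\mu$-strongly convex with $\mu\le L_{\min}$, the exponent of the optimal linear rate is of order $\sqrt{\mu/\cE}$ (Corollary~\ref{cor:minimax}).
\item \emph{A plan that uses only the past of the schedule} attains the convex bound up to a factor $O(\log(2\bar L/L_{\min}))$ (Theorem~\ref{thm:online}).
\item \emph{With many blocks in a prescribed order, the blocks cannot all run at their own accelerated rates}, even under a diagonal bound on the Hessian (Corollary~\ref{cor:sep}).
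\end{enumerate}

\section{Convergence proof}\label{sec:conv}

Fix an admissible plan. Write $x_{T+1}=\hat x$ and $G_t=\nabla f(x_t)$. The corrections filed under $I$ are used at step $e(I)=\min\{\max I,T\}+1$. They are available by then: the correction for a window $W$ arrives when $W$ ends, and all steps of $W$ lie in $I(W)$.

\subsection{Turn inertia into Bregman distances.}
The inertial terms produce the nonnegative quantity
\[
\mathcal D=\sum_I\kappa_I\sum_{l\in I,\ l\le T}a_l\,D(x_l,x_{e(I)}),
\]
which controls the variation of the gradient over each interval.

\begin{lemma}\label{lem:flow}
We have $B_t\ge a_t>0$ for all $t\le T$, and
\[
A_T\big(f(\hat x)-f(x_*)\big)+\mathcal D\ \le\ Z:=\sum_{t=1}^Ta_t\langle G_t,z_t-x_*\rangle+\sum_{t=1}^{T+1}\langle G_t,q_t\rangle .
\]
\end{lemma}
The proof is in Appendix~\ref{app:flow}.

\subsection{Absorb the errors caused by the delays.}
The random read removes the bias of an outdated partial gradient. The remaining errors are differences of partial gradients within one window. By~\eqref{eq:coco}, all agents in $S_I$ can charge these to the same Bregman distances.

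\begin{lemma}\label{lem:err}
$\E\big[Z+A_T(g(\hat x)-g(x_*))\big]\le\frac12R^2+\E\mathcal D$.
\end{lemma}
The proof is in Appendix~\ref{app:err}. Together, the two lemmas give
\begin{equation}\label{eq:plan}
\E F(\hat x)-F(x_*)\le\frac{R^2}{2A_T}=\frac{16PR^2}{s_T^2}.
\end{equation}

\subsection{Build a plan from the schedule.}
It remains to make $P/s_T^2$ small.

\begin{lemma}\label{lem:offline}
Every schedule has an admissible plan with $P/s_T^2\le C\cE$.
\end{lemma}

For an unknown schedule we use the following \emph{online plan}. Let $s_t=t$, and let $n(H)$ be the number of steps in an interval $H$ of slots. Take a step in slot $k$ if and only if, counting this step,
\begin{equation}\label{eq:rule}
n(H)^2\Lambda(H)\le\bar L\quad\text{for every interval $H$ ending with slot $k$.}
\end{equation}
Let $\bar m$ be the least integer with $2^{\bar m}\ge2\sqrt{\bar L/L_{\min}}$. The intervals are $\{r2^m+1,\dots,(r+2)2^m\}$ for $r\ge0$ and $0\le m\le\bar m$, with weights $2^{10}4^{-m}\bar L$. When a window with $2^{m-1}<n(W)\le2^m$ ends, assign it to an interval of scale $m$ containing its steps. None of this uses $K$ or any future contact.

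\begin{lemma}\label{lem:online}
The online plan is well defined and admissible with load $2^{13}(\bar m+1)\bar L$. Moreover, $\bar L/T^2\le144\,\cE$.
\end{lemma}
Both lemmas are proven in Appendix~\ref{app:plans}.

\subsection{Rate of convergence.}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold and let the schedule be known. With the plan of Lemma~\ref{lem:offline}, Algorithms~\ref{alg:agent} and~\ref{alg:coord} satisfy $\E F(\hat x)-F(x_*)\le C\cE R^2$. If $F$ is $\mu$-strongly convex for a known $\mu\le L_{\min}$, a restarted version on the same schedule satisfies
\[
\E F(\hat x)-F(x_*)\le C\cE R^2\exp\big(-c\sqrt{\mu/\cE}\big).
\]
\end{theorem}

The first claim follows from~\eqref{eq:plan}, and the second is proven in Appendix~\ref{app:plans}. The condition $\mu\le L_{\min}$ is automatic when $f$ itself is $\mu$-strongly convex, as in~\cite{SJ}. Lemma~\ref{lem:online} and~\eqref{eq:plan} give the next result.

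\begin{theorem}\label{thm:online}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the online plan gives, on every schedule,
\[
\E F(\hat x)-F(x_*)\le C\log(2\bar L/L_{\min})\,\cE R^2 .
\]
\end{theorem}

\section{Optimality proof}\label{sec:low}

A \emph{block method} knows the schedule, the profile, $R$ and the functions $g_i$, and may be randomized. At each time $k$ it submits points to the agents $i\in\cA_k$ and then receives $\nabla_if$ at those points \emph{without delay}. The number of points is bounded by any number that does not depend on the dimension. After time $K$ it outputs $\hat x$. The methods above are block methods.

\subsection{Nest the rounds.}
Let $\lambda_j=2^{-j}\bar L$ and let $\cQ_0$ be the partition into single slots. For $j\ge1$, obtain $\cQ_j$ by merging consecutive parts of $\cQ_{j-1}$ from left to right, each time as many as possible subject to $\Lambda>\lambda_j$. These partitions are nested and eventually constant.

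Take a path with vertices $0,\dots,2K$ and give vertex $v$ the \emph{time} $\lceil v/2\rceil$. Slot $k$ corresponds to the edge $\{2k-2,2k-1\}$. The edge $\{2k-1,2k\}$ is called \emph{link} $k$. For $Q=\{k'+1,\dots,k''\}$ put $\bar Q=\{2k',\dots,2k''-1\}$. Give $\bar Q$ the weight $\lambda_j$ for each $j\ge1$ with $Q\in\cQ_j$, adding the weights of repeated sets. Give each link the weight $\bar L$. This defines finitely many vertex sets $U$ with weights $\omega_U$. For a probability vector $p$ on the vertices, let
\[
\Phi_p(h)=\sum_U\omega_U\min_{\bar h\in\reals}\sum_{v\in U}p_v(h_v-\bar h)^2 .
\]

\begin{lemma}\label{lem:poincare}
There is a strictly positive $p$ with $p_{2K}\ge1/3$ such that $|h_0-h_{2K}|\le36\sqrt{\Phi_p(h)/\cE}$ for all $h$.
\end{lemma}

\subsection{Distribute the quadratic form among the agents.}
Nesting makes different time scales orthogonal. Each scale can therefore use the full smoothness of its silent agents.

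\begin{lemma}\label{lem:factor}
For this $p$ there is a matrix $M$, with rows indexed by vertices and each column owned by an agent, with the following properties.
\begin{enumerate}
\item[(a)] $\|M^\top y\|^2=\Phi_p(h)/16$ whenever $y_v=\sqrt{p_v}\,h_v$.
\item[(b)] The submatrix $M_S$ of columns owned by agents in $S$ has $\|M_S\|^2\le L(S)/4$.
\item[(c)] Each column $\alpha$ is supported on vertices with times in an interval $[k'_\alpha,k''_\alpha]$, and its owner has no contact strictly between $k'_\alpha$ and $k''_\alpha$. Columns that touch vertex $2K$ have $k'_\alpha=K$.
\end{enumerate}
\end{lemma}

\subsection{The lower bound.}

\begin{theorem}\label{thm:lower}
Fix a profile $L$, a schedule, numbers $\mu,R>0$ and a block method. In sufficiently high dimension there is a convex $(L/2)$-smooth $f$ such that, with $g_i=\frac\mu2\|\cdot\|^2$ and $x_0=0$, we have $\|x_*\|\le R$ and
\[
\E F(\hat x)-F(x_*)\ge\frac{\mu R^2}{8}\exp\big(-288\sqrt{\mu/\cE}\big).
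\]
If $L(S)=\max_{i\in S}L_i$, then $f$ can also be taken with $\nabla^2f\preceq\frac12\operatorname{diag}(L_iI)$ almost everywhere.
\end{theorem}

The two lemmas and the theorem are proven in Appendix~\ref{app:lower}. Applying the theorem with $\mu+\cE/288^2$ in place of $\mu$, and combining it with Theorem~\ref{thm:upper}, gives the main result.

\begin{corollary}\label{cor:minimax}
Fix a profile, a schedule and $0\le\mu\le L_{\min}$. Take the supremum over all dimensions and all $\mu$-strongly convex problems~\eqref{eq:prob} satisfying Assumption~\ref{ass:1}, and the infimum over block methods. Then
\[
c\,\cE R^2e^{-288\sqrt{\mu/\cE}}\ \le\ \inf\sup\big(\E F(\hat x)-F(x_*)\big)\ \le\ C\,\cE R^2e^{-c\sqrt{\mu/\cE}} .
\]
\end{corollary}

\section{Connection to other methods}\label{sec:conn}

\subsection{Synchronous acceleration.}
For fixed computation times the complexity has a closed form.

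\begin{corollary}\label{cor:speeds}
Let $\Theta\ge\tau_1\ge\dots\ge\tau_N>0$. Suppose that agent $i$ makes contact at the multiples of $\tau_i$ below $\Theta$, and that all agents make their last contact at $\Theta$. Then
\[
\frac{\Gamma}{32\,\Theta^2}\le\cE\le\frac{\Gamma}{\Theta^2},\qquad \Gamma=\sum_{i=1}^N\tau_i^2\big(L([i])-L([i-1])\big).
\]
The upper bound holds whenever the jobs of each agent $i$ last at most $\tau_i$.
\end{corollary}

\begin{proof}
Let $L([i-1])\le\lambda<L([i])$. Some agent $j\ge i$ is silent on each $\lambda$-round, so the round lasts at most $\tau_i$. Taking $\nu$ proportional to duration gives $\sum_{Q\in\cR_\lambda}\nu(Q)^3\le\tau_i^2/\Theta^2$, and the upper bound follows.

Consider two consecutive $(\lambda/2)$-rounds, neither of them the last. In each, the agents with no contact form a set with $L\le\lambda/2$. By subadditivity some agent of $[i]$ makes contact in both, so together they last at least $\tau_i$. Hence $|\cR_{\lambda/2}|\le2\Theta/\tau_i+2\le4\Theta/\tau_i$. Now integrate the bound $\sum_{Q\in\cR_{\lambda/2}}\nu(Q)^3\ge|\cR_{\lambda/2}|^{-2}$.
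\end{proof}

Synchronous acceleration has $\bar L\tau_1^2$ in place of $\Gamma$. In $\Gamma$, \emph{each agent's delay is charged only for the smoothness that it adds to the slower agents}. In other words, $\Gamma$ is the Choquet integral of $\tau^2$ with respect to $L$. If only a global Lipschitz constant is known, then $\Gamma=\bar L\tau_1^2$ and asynchrony gains at most a constant factor in the worst case.

\subsection{Randomized coordinate descent and sliding.}
With random block sampling and $g=0$, an expected number $n\sqrt{L_i}$ of evaluations of each $\nabla_if$ gives error $O(R^2/n^2)$~\cite{NS,AQRY}. Suppose that $\nabla^2f\preceq\operatorname{diag}(L_iI)$. If the $L_i$ are equal, the synchronous method achieves the same. One might therefore expect some prescribed order to achieve it for all $L_i$. This is false.

\begin{corollary}\label{cor:sep}
Let $L_i=4^i$ and $n\ge\sqrt N$. Fix any schedule in which each agent $i$ has at most $n\sqrt{L_i}$ contacts. Every block method has expected error at least $cNR^2/n^2$ on some high-dimensional convex problem with $g=0$, $\|x_0-x_*\|\le R$ and $\nabla^2f\preceq\operatorname{diag}(L_iI)$ almost everywhere.
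\end{corollary}

\begin{proof}
Take $L(S)=\max_{i\in S}L_i$. For $\lambda<L_i$, agent $i$ makes contact in every $\lambda$-round, so $|\cR_\lambda|\le n\sqrt{L_i}$. Thus $\cE\ge3N/(4n^2)$. Apply Theorem~\ref{thm:lower} with $\mu=3N/(4\cdot288^2n^2)\le L_{\min}/2$, and move $g$ into $f$.
\end{proof}

Random sampling escapes this bound because the order is drawn after the problem has been fixed.

\section{Application: Load sharing}\label{sec:app}

Up to a shift of variables, the smooth term of the dispatch problem in~\cite{SJ} is
\[
f(x)=\frac{\alpha_1}2\|x\|^2+\frac{\alpha_2}2\Big\|\sum_ix[i]-r\Big\|^2 .
\]
Here $L(S)=\alpha_1+\alpha_2|S|$ for $S\ne\emptyset$, and $\mu=\alpha_1$. Since $f$ is quadratic, the deterministic version applies. For known fixed computation times, Theorem~\ref{thm:upper} and Corollary~\ref{cor:speeds} give $\|\hat x-x_*\|\le\varepsilon R$, for $\varepsilon\le1/2$, in time
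\[
O\Big(\Big(\tau_1^2+\frac{\alpha_2}{\alpha_1}\sum_i\tau_i^2\Big)^{1/2}\log\frac1\varepsilon\Big).
\]
The condition number enters through its square root. It multiplies the root mean square of the computation times, whereas the synchronous bound has their maximum. This is an upper bound only: Theorem~\ref{thm:lower} concerns the whole class, and does not cover a coordinator that knows $f$.

\section{Conclusions}

For block updates on a prescribed schedule, the gains of inertia and asynchrony can be combined, and~\eqref{eq:E} measures the combined gain up to absolute constants. This answers the three questions of~\cite{SJ} for composite convex minimization, with a new iteration. We make no claim about their original iteration or about general cocoercive operators. Our constants are large and have not been optimized.

Two questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:online} is necessary. Nor do we know whether the random read can be avoided for non-quadratic $f$ with one partial gradient per job.

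\appendix

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Let $t\in I$, $s'=s_{\min I-1}$ and $s''=s_{\max I}$. Since $s''(s_t-s')\le(s''-s')s_t$,
\[
(s''^2-s'^2)(s_t^2-s'^2)\le|I|\cdot2s''(s_t-s')\cdot2s_t\le4|I|^2s_t^2 .
\]
By~\eqref{eq:adm},
\[
\sum_{l\le t}\beta_{l,t}=\sum_{I\ni t}8w_I\,a(I)\,a(I\cap[1,t])\le\frac{32Ps_t^2}{(32P)^2}=A_t .
\]
Hence $B_t\ge\beta_{t,t}$. Since $\beta_{l,t}\le\beta_{l,t-1}$ for $l<t$, also $B_t\ge A_t-A_{t-1}=a_t$.

For the rest of this proof, read $a_{T+1}=0$, $B_{T+1}=A_{T+1}=A_T$, $\beta_{l,T+1}=0$ and $v_{T+1}=v_T+q_{T+1}$, leaving the $\kappa_I$ unchanged. Define masses $m_t(l)=\beta_{l,t}$ for $l<t$ and $m_t(t)=B_t$. By~\eqref{eq:inertia} and the definition of $\hat x$,
\[
\sum_{l\le t}m_t(l)=A_t,\qquad\sum_{l\le t}m_t(l)\,x_l=v_t\qquad(t\le T+1).
\]
For $l<t$ put $\pi_{l,t}=m_{t-1}(l)-m_t(l)$. Using $B_{t-1}\ge\beta_{t-1,t-1}$ when $l=t-1$, we get
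\begin{equation}\label{eq:pi}
\pi_{l,t}\ge\beta_{l,t-1}-\beta_{l,t}=a_l\sum_{I\ni l,\ e(I)=t}\kappa_I .
\end{equation}
Subtracting the identities for $t-1$ from those for $t$ gives $B_t=a_t+\sum_l\pi_{l,t}$ and $B_tx_t=\sum_l\pi_{l,t}x_l+a_tz_t+q_t$. Now combine
\[
f(x_t)-f(x_l)+D(x_l,x_t)=\langle G_t,x_t-x_l\rangle,\qquad f(x_t)-f(x_*)\le\langle G_t,x_t-x_*\rangle
\]
with weights $\pi_{l,t}$ and $a_t$. For $V_t=\sum_{l\le t}m_t(l)(f(x_l)-f(x_*))$ and $V_0=0$, the result is
\[
V_t-V_{t-1}+\sum_{l<t}\pi_{l,t}D(x_l,x_t)\le\langle G_t,a_t(z_t-x_*)+q_t\rangle .
\]
Sum over $t\le T+1$ and use~\eqref{eq:pi}.\qed

\section{Proof of Lemma~\ref{lem:err}}\label{app:err}

All random variables take finitely many values. Fix an agent $i$, and write $u=x_*[i]$, $d_j=\zeta_j-\zeta_{j-1}$, $d_0=0$ and $e_j=e(I(W_j))$. If $J_j$ contains no step then $d_j=0$, and we omit such $j$ from all sums.

For a step $t\in J_j$ we have $z_t[i]=\zeta_j-d_j-d_{j-1}$. The increment $d_j$ is thus missing exactly at the steps of $W_j$, and its correction is $a(W_j)d_j$. This has two consequences. First, $A_T\hat x[i]=\sum_ja(J_j)\zeta_j$, so that $A_Tg_i(\hat x[i])\le\sum_ja(J_j)g_i(\zeta_j)$. Second, block $i$ contributes to $Z$ the amount
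\[
\sum_j\Big(\sum_{t\in J_j}a_t\langle G_t[i],\zeta_j-u\rangle+\langle r_j,d_j\rangle\Big),\qquad r_j=\sum_{t\in W_j}a_t\big(G_{e_j}[i]-G_t[i]\big).
\]
Let $\hat G_j$ be the partial gradient used for $\zeta_j$, and put $\eta_j=\sum_{t\in J_j}a_t(G_t[i]-\hat G_j)$. The optimality condition of the proximal step gives
\[
a(J_j)\big(\langle\hat G_j,\zeta_j-u\rangle+g_i(\zeta_j)-g_i(u)\big)\le\tfrac12\|\zeta_{j-1}-u\|^2-\tfrac12\|\zeta_j-u\|^2-\tfrac12\|d_j\|^2 .
\]
Also $\langle\eta_j+r_j,d_j\rangle-\frac12\|d_j\|^2\le\|\eta_j\|^2+\|r_j\|^2$. So block $i$ contributes to $Z+A_T(g(\hat x)-g(x_*))$ at most
\begin{equation}\label{eq:block}
\tfrac12\|x_0[i]-u\|^2+\sum_j\big(\langle\eta_j,\zeta_{j-1}-u\rangle+\|\eta_j\|^2+\|r_j\|^2\big).
\end{equation}

The vector $\zeta_{j-1}$ and the points $x_t$, $t\in J_j$, are determined before the read point for $\zeta_j$ is drawn. Conditionally on the earlier draws, $\eta_j$ has mean zero. Hence the inner products in~\eqref{eq:block} vanish in expectation. Put
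\[
X_j=a(W_j)\sum_{t\in W_j}a_t\|G_t[i]-G_{e_j}[i]\|^2 .
\]
By Cauchy--Schwarz, $\|r_j\|^2\le X_j$. The conditional variance of $\eta_j$ is $a(J_j)\min_{\bar G}\sum_{t\in J_j}a_t\|G_t[i]-\bar G\|^2$. This is at most $X_j$ for every outcome, so $\E\|\eta_j\|^2\le\E X_j$. In the deterministic version for quadratic $f$, we simply have $\eta_j=0$.

Finally, sum $2X_j$ over all agents' windows assigned to a given $I$. Each step lies in at most two windows of one agent. By~\eqref{eq:coco} and~\eqref{eq:adm}, the sum is at most
\[
4a(I)\sum_{t\in I,\ t\le T}a_t\sum_{i\in S_I}\|G_t[i]-G_{e(I)}[i]\|^2\le\kappa_I\sum_{t\in I,\ t\le T}a_tD(x_t,x_{e(I)}).
\]
Summing over $I$ gives $\mathcal D$.\qed

\section{Proofs of Lemmas~\ref{lem:offline}, \ref{lem:online} and Theorem~\ref{thm:upper}}\label{app:plans}

\subsection*{Two facts about rounds.}
Call a partition $\cQ$ of the slots into intervals \emph{$\lambda$-tight} if the union of any two consecutive parts has $\Lambda\le\lambda$. By construction, $\cR_\lambda$ is $\lambda$-tight, and $\cQ_j$ is $\lambda_j$-tight for $j\ge1$. An interval $H$ with $\Lambda(H)>\lambda$ meets at most three parts of a $\lambda$-tight partition. So $\nu(H)^3\le9\sum_Q\nu(H\cap Q)^3$ for any measure $\nu$. For a family of disjoint such intervals,
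\begin{equation}\label{eq:nine}
\sum_H\nu(H)^3\le9\sum_{Q\in\cQ}\nu(Q)^3 .
\end{equation}

In the rest of this appendix, $\nu$ attains the minimum in~\eqref{eq:E}. Let $\cE(H)$ be the complexity of the schedule restricted to an interval $H$, with all agents making contact at its end. We claim that
\begin{equation}\label{eq:local}
\Lambda(H)\le\cE(H)\le9\,\cE/\nu(H)^2\qquad\text{if }\nu(H)>0 .
\end{equation}
The first inequality holds because $H$ is a single round of the restricted schedule for $\lambda<\Lambda(H)$. For the second, let $Q_\lambda(k)$ be the $\lambda$-round containing slot $k$. The objective in~\eqref{eq:E} is homogeneous of degree three, so optimality gives $\int\nu(Q_\lambda(k))^2d\lambda=\cE$ whenever $\nu_k>0$. Apply~\eqref{eq:nine} to the rounds of the restricted schedule and the measure $\nu(\cdot\cap H)$. This gives
\[
\cE(H)\,\nu(H)^3\le9\int_0^{\bar L}\sum_{Q\in\cR_\lambda}\nu(Q\cap H)\,\nu(Q)^2\,d\lambda=9\,\cE\,\nu(H).
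\]

\subsection*{Proof of Lemma~\ref{lem:offline}.}
Lay the slots out in $(0,1]$ as consecutive half-open segments of lengths $\nu_k$. For a segment $X\subset(0,1]$, let $\Lambda(X)$ be the value of $\Lambda$ on the smallest interval of slots covering $X$. The proof of~\eqref{eq:nine} applies equally to disjoint segments. The cubed lengths of all dyadic subsegments of a dyadic $X$ sum to $\frac43|X|^3$. Applying~\eqref{eq:nine} to the maximal dyadic segments with $\Lambda>\lambda$, we obtain
\[
\sum_{X\text{ dyadic}}\Lambda(X)|X|^3=\int_0^{\bar L}\sum_{X:\ \Lambda(X)>\lambda}|X|^3\,d\lambda\le12\,\cE .
\]

Assign each window with $2^{-m-1}<\nu(W)\le2^{-m}$ to a segment $Y=(r2^{-m},(r+2)2^{-m}]$, $r$ an integer, that contains it. Let $S_Y$ be the set of agents with a window assigned to $Y$. One of the two jobs of such a window is longer than $2^{-m-2}$. It therefore contains a dyadic $X\subset Y$ with $|X|=|Y|/16$. By subadditivity, $L(S_Y)$ is at most the sum of $\Lambda(X)$ over these $X$. Each $X$ occurs for at most two $Y$. Hence
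\[
\sum_YL(S_Y)|Y|^3\le2\cdot16^3\cdot12\,\cE=:C_0\cE .
\]

For each $Y$ that is used, let $H_Y$ be the smallest interval of slots containing its windows. Then $\nu(H_Y)\le|Y|$. Put $P_k=\sum_{Y:\,k\in H_Y}L(S_Y)\nu(H_Y)^2$, so that $\sum_k\nu_kP_k\le C_0\cE$. Take a step in each slot with $\nu_k>0$ and $P_k\le2C_0\cE$, and advance the clock there by $\nu_k$. By Markov's inequality, $s_T\ge1/2$. For each $H_Y$ containing a step, let its steps form an interval of the plan, with weight $L(S_Y)$ and with the windows assigned to $Y$. Its length is at most $\nu(H_Y)$. So~\eqref{eq:adm} holds with $P=2C_0\cE$.\qed

\subsection*{Proof of Lemma~\ref{lem:online}.}
The inequality in~\eqref{eq:rule} holds for every interval $H$, as is seen by shortening $H$ to end with its last step. A job therefore has at most $\sqrt{\bar L/L_{\min}}$ steps. So every window with a step has a scale $m\le\bar m$, and some interval of that scale contains its steps.

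For $m\le2$ we have $w_I\ge\bar L$. For $m\ge3$, a window assigned to $I$ has a job with more than $2^{m-2}$ steps. That job contains one of the $16$ aligned runs of $2^{m-3}$ steps in $I$. By~\eqref{eq:rule}, the agents silent during one run form a set with $L\le4^{3-m}\bar L$. Thus $L(S_I)\le2^{10}4^{-m}\bar L=w_I$. Each step lies in at most two intervals per scale, and $w_I|I|^2=2^{12}\bar L$. This gives the load.

Let $n_k$ be the number of steps in slots $1,\dots,k$. Put $\theta=\sqrt{\bar L/(36\cE)}$ and $\tilde n_k=\lfloor\theta\,\nu(\{1,\dots,k\})\rfloor$. The increment $\tilde n(H)$ of $\tilde n$ over an interval $H$ satisfies $\tilde n(H)^2\Lambda(H)\le\bar L$. This is trivial if $\tilde n(H)\le1$. Otherwise $\tilde n(H)\le2\theta\nu(H)$, and~\eqref{eq:local} applies. In particular, $\tilde n$ grows by at most one per slot.

Suppose that $k$ is the first slot with $n_k<\tilde n_k$. Then no step is taken in it, and $\tilde n_k=n_{k-1}+1$. A step there would give $n(H)\le\tilde n(H)$ for all $H$ ending with slot $k$, so the rule would have taken it. This contradiction shows that $T\ge\lfloor\theta\rfloor$. The first slot always has a step, so $T\ge\theta/2$.\qed

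\subsection*{Proof of the linear rate in Theorem~\ref{thm:upper}.}
Let $C_1$ be the constant in the convex bound, $C_2=\sqrt{2eC_1}$ and $\delta=3\sqrt{\cE/\mu}$. Every $0$-round $Q$ has $\Lambda(Q)\ge L_{\min}\ge\mu$, so $\nu(Q)\le\delta$ by~\eqref{eq:local}. Every agent makes contact in every $0$-round.

An \emph{epoch} consists of a union $H$ of consecutive $0$-rounds with $C_2\delta\le\nu(H)<(C_2+1)\delta$, followed by two more $0$-rounds. Run the method on the schedule restricted to $H$, starting from the previous output. The two extra rounds suffice to send the last requests and collect the answers. By~\eqref{eq:local}, $\cE(H)\le\mu/C_2^2$. An epoch started at distance $R'$ from $x_*$ thus ends with expected error at most $\mu R'^2/(2e)$. By strong convexity, its expected squared distance is at most $R'^2/e$.

At least $n=\lfloor1/((C_2+3)\delta)\rfloor$ epochs fit into the schedule. Put $u=\sqrt{\mu/\cE}$ and $c_1=1/(3C_2+9)$, so that $n=\lfloor c_1u\rfloor$. If $n\ge1$, the expected error is at most
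\[
\tfrac\mu2e^{-n}R^2\le\tfrac e2\,\cE R^2u^2e^{-c_1u}\le C\cE R^2e^{-c_1u/2}.
\]
If $n=0$, then $c_1u<1$ and a single run gives a bound of the same form.\qed

\section{Proofs of Lemmas~\ref{lem:poincare}, \ref{lem:factor} and Theorem~\ref{thm:lower}}\label{app:lower}

\subsection*{Proof of Lemma~\ref{lem:poincare}.}
Apply~\eqref{eq:nine} to $\cR_\lambda$ and $\cQ_j$ for $\lambda_j\le\lambda<\lambda_{j-1}$. For every probability vector $\nu$ this gives
\begin{equation}\label{eq:EQ}
\cE\le9\sum_{j\ge1}\lambda_j\sum_{Q\in\cQ_j}\nu(Q)^3 .
\end{equation}
Take $h$ with $h_0=0$ and $h_{2K}=1$, take any numbers $\bar h_U$, and let $Y=\max_v\sum_{U\ni v}\omega_U(h_v-\bar h_U)^2$. Assign $\theta\in(0,1]$ to the edge $\{v-1,v\}$, where $v$ is the first vertex with $h_v\ge\theta$. By convexity, the sum of $\omega_U(\theta-\bar h_U)^2$ over the sets $U$ containing this edge is at most $Y$.

Let $m(U)$ be the measure of the set of $\theta$ assigned to edges inside $U$. The integral of $(\theta-\bar h)^2$ over a set of measure $m$ is at least $m^3/12$. Integrating over $\theta$ therefore gives $\sum_U\omega_Um(U)^3\le12Y$.

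Let $\nu_k$ be the measure assigned to the edge of slot $k$ together with link $k$. For $Q$ ending with slot $k$, we have $\nu(Q)^3\le4m(\bar Q)^3+4m(\text{link }k)^3$. Each link occurs in this way at most once per $j$, and $\sum_{j\ge1}\lambda_j=\bar L$. So~\eqref{eq:EQ} gives $\cE\le9\cdot4\cdot12\,Y=432\,Y$.

The function $\sum_vp_v\sum_{U\ni v}\omega_U(h_v-\bar h_U)^2$ is linear in $p$ on a compact simplex, and is continuous and convex in $(h,\bar h)$. By the minimax theorem~\cite{Sion}, there is $p^\circ$ with $\Phi_{p^\circ}(h)\ge\cE/432$ for all $h$ as above. Let $p$ be the average of $p^\circ$, the uniform distribution and the unit mass at $2K$. Then $\Phi_p\ge\Phi_{p^\circ}/3$. Since $3\cdot432=36^2$, the claim follows by shifting and scaling $h$.\qed

\subsection*{Proof of Lemma~\ref{lem:factor}.}
Let $\Pi_U$ be the orthogonal projector onto the vectors supported in $U$ and orthogonal to $(\sqrt{p_v})_{v\in U}$. Then $\Phi_p(h)=\sum_U\omega_U\|\Pi_Uy\|^2$. Put $\Pi_0=0$ and $\Pi_j=\sum_{Q\in\cQ_j}\Pi_{\bar Q}$ for $j\ge1$. Because the partitions are nested, these projectors increase with $j$ and are eventually constant. Moreover,
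\[
\sum_{j\ge1}\lambda_j\Pi_j=\sum_{j\ge1}2\lambda_j(\Pi_j-\Pi_{j-1}).
\]
The differences are mutually orthogonal projectors. The range of $\Pi_j-\Pi_{j-1}$ has an orthonormal basis of vectors $\psi$, each supported in one $\bar Q$ with $Q\in\cQ_j$. For such a $\psi$, let $\gamma_\psi=2\lambda_j$ and let $S_\psi$ be the set of agents silent on $Q$. For each link, take a unit vector $\psi$ spanning the range of its projector, with $\gamma_\psi=\bar L$ and $S_\psi=[N]$.

We now have $\Phi_p(h)=\sum_\psi\gamma_\psi\langle\psi,y\rangle^2$ and $\gamma_\psi\le2L(S_\psi)$. The vectors $\psi$ form two orthonormal systems, so $\sum_\psi\psi\psi^\top\preceq2I$.

Choose $\ell\in\mathcal P$ attaining $L(S_\psi)$. Set its entries outside $S_\psi$ to zero, and scale it to a vector $\ell^\psi$ with sum $\gamma_\psi/16$. The scaling factor is at most $1/8$. For each $i\in S_\psi$, give agent $i$ the column $(\ell^\psi_i)^{1/2}\psi$. Then (a) holds, and (b) follows from
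\[
M_SM_S^\top=\sum_\psi\Big(\sum_{i\in S}\ell_i^\psi\Big)\psi\psi^\top\preceq\frac{L(S)}4I .
\]
For (c), use the interval $[k',k'']$ if $Q=\{k'+1,\dots,k''\}$, and $[k,k]$ for link $k$. Only link $K$ contains vertex $2K$.\qed

\medskip
If $L(S)=\max_{i\in S}L_i$, let $\mathcal P$ consist of the multiples $L_i\mathbf e_i$ of the coordinate vectors. Then $\sum_i\ell^\psi_i/L_i\le1/8$, and so $\sum_iM_{\{i\}}M_{\{i\}}^\top/L_i\preceq I/4$. Equivalently,
\begin{equation}\label{eq:diag}
M^\top M\preceq\tfrac14\operatorname{diag}(L_iI).
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:lower}.}

\emph{A quadratic problem.} Let $b$ have the entry $b_0=\theta/\sqrt{p_0}$, with $\theta>0$, and zeros elsewhere. Consider $F_0(\xi)=\frac12\|M\xi-b\|^2+\frac\mu2\|\xi\|^2$. Its minimizer is $\xi_*=M^\top y$, where $(MM^\top+\mu I)y=b$. Put $y_v=\sqrt{p_v}\,h_v$.

We can write $\Phi_p(h)=\sum_{v<v'}\chi_{vv'}(h_v-h_{v'})^2$ with symmetric $\chi\ge0$ that is positive on the edges of the path. By Lemma~\ref{lem:factor}(a),
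\begin{equation}\label{eq:harm}
\frac1{16}\sum_{v'}\chi_{vv'}(h_v-h_{v'})+\mu p_vh_v=\theta\,\mathbf 1_{\{v=0\}} .
\end{equation}
By the maximum principle, $h$ is positive, nonconstant and largest at $0$. In particular $\xi_*\ne0$, and we choose $\theta$ so that $\|\xi_*\|=0.99R$. Summing~\eqref{eq:harm} gives $\theta\le\mu h_0$. Hence $\|\xi_*\|^2\le\langle y,b\rangle=\theta h_0\le\mu h_0^2$.

Now divide~\eqref{eq:harm} by $h_v$ and sum. Since $(\log s-\log s')^2\le(s-s')^2/(ss')$,
\[
\Phi_p(\log h)\le\sum_{v<v'}\chi_{vv'}\frac{(h_v-h_{v'})^2}{h_vh_{v'}}\le16\mu .
\]
Lemma~\ref{lem:poincare} yields $h_{2K}^2\ge\Delta h_0^2$, where $\Delta=\exp(-288\sqrt{\mu/\cE})$. Also $(M\xi_*)_{2K}=-\mu y_{2K}$. So every $\xi$ with $(M\xi)_{2K}=0$ satisfies
\begin{equation}\label{eq:gap}
F_0(\xi)-F_0(\xi_*)\ge\tfrac12\|M(\xi-\xi_*)\|^2\ge\tfrac12\mu^2p_{2K}h_{2K}^2\ge\tfrac\mu6\Delta(0.99R)^2 .
\end{equation}

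\emph{Hiding the coordinates.} Let $\Hil_i=\reals^d$. For each column $\alpha$, with owner $i$, draw an independent uniform unit vector $u_\alpha\in\Hil_i$, and put $\xi(x)_\alpha=\langle u_\alpha,x[i]\rangle$. With $n(x)=(1+\|x\|^2)^{1/2}$ and a small $\epsilon>0$, define
\[
f(x)=\frac12\sum_v\Big(\big|(M\xi(x)-b)_v\big|-\epsilon\,n(x)\Big)_+^2+\sqrt\epsilon\,\|x\|^2 .
\]
In what follows, constants in $O(\cdot)$ do not depend on $\epsilon$, $d$ or the $u_\alpha$. Let $\Omega_1$ be the event that the Gram matrix of the $u_\alpha$ in $\Hil$ is within $\epsilon$ of the identity. Its probability tends to one as $d\to\infty$.

We have $\|\nabla n\|\le1$, $\|\nabla^2n\|\le1/n$ and $\|M\xi(x)-b\|=O(n(x))$. So $f$ has a Lipschitz gradient. Almost everywhere, its Hessian is $2\sqrt\epsilon I+O(\epsilon)$ plus a matrix lying between $0$ and the Hessian of $\frac12\|M\xi(x)\|^2$. For small $\epsilon$, on $\Omega_1$, the function $f$ is therefore convex and $(L/2)$-smooth by Lemma~\ref{lem:factor}(b). The diagonal bound in the theorem follows in the same way from~\eqref{eq:diag}.

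Let $k_\alpha$ be the first contact time of the owner of $\alpha$ strictly after $k'_\alpha$, or $K+1$ if there is none. By Lemma~\ref{lem:factor}(c), $k_\alpha\ge k''_\alpha$. Writing $M_\alpha$ for column $\alpha$, the partial gradients have the form
\begin{equation}\label{eq:grad}
\nabla_if(x)=\sum_{\alpha\text{ owned by }i}\langle M_\alpha,\sigma\rangle\,u_\alpha+\eta\,x[i].
\end{equation}
The vector $\sigma$ and the scalar $\eta$ depend only on $\xi(x)$ and $\|x\|$. Furthermore, $\sigma_v=0$ if $|(M\xi(x)-b)_v|\le\epsilon n(x)$.

Consider an auxiliary run in which, at time $k$, the terms with $k_\alpha>k$ are deleted from~\eqref{eq:grad}. Regard the output as a point submitted at time $K+1$. Let $\Omega_2$ be the event that, in this run, $|\xi(x)_\alpha|\le\epsilon^2\|x\|$ for every $\alpha$ and every $x$ submitted at a time $k\le k_\alpha$.

Fix $\alpha$, with owner $i$, and condition on the other directions and on the random seed of the method. Until the points of time $k_\alpha$ have been chosen, the auxiliary run depends on $u_\alpha$ only through its inner products with earlier points. Apply Gram--Schmidt to the $i$-th blocks of the submitted points, in order, and let $q$ bound their number. Given the earlier inner products, the component of $u_\alpha$ orthogonal to the earlier vectors is isotropic. Each new inner product thus has mean square at most $1/(d-q)$. The projection of $u_\alpha$ onto the span of the points submitted up to time $k_\alpha$ has mean square norm at most $q/(d-q)$. By Markov's inequality and a union bound, $\Pr(\Omega_2)\to1$ as $d\to\infty$.

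On $\Omega_2$ the auxiliary run is the true run. Indeed, let $x$ be submitted to $i\in\cA_k$. Every column touching a vertex $v$ of time at least $k$ has $k_\alpha\ge k$, and $b_v=0$. Hence $|(M\xi(x)-b)_v|=O(\epsilon^2)\|x\|$, and $\sigma_v=0$ for small $\epsilon$. A nonzero term in the sum~\eqref{eq:grad} must then have $k'_\alpha<k$. Since $i$ makes contact at time $k$, this forces $k_\alpha\le k$. So only zero terms were deleted.

\emph{Conclusion.} On $\Omega_1$, replace the $u_\alpha$ of each agent by an orthonormal system within $O(\epsilon)$ of them. In these coordinates, $F$ differs by $O(\sqrt\epsilon)\,n(x)^2$ from $F_0$ plus $\frac\mu2$ times the squared norm of the remaining coordinates. Both functions are $\mu$-strongly convex. So their minimizers and minimal values approach each other as $\epsilon\to0$, uniformly in $d$ and the directions. In particular, $\|x_*\|\le R$ for small $\epsilon$.

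Suppose that $\Omega_2$ also holds. If $\|\hat x\|\ge2R$, strong convexity gives an error of at least $\mu R^2/2$. Otherwise, the coordinates of $\hat x$ for the columns touching vertex $2K$ are $O(\epsilon)$, because these columns have $k_\alpha=K+1$. By~\eqref{eq:gap} and continuity, the error is then at least $\mu\Delta R^2/7$ for small $\epsilon$.

Fix such an $\epsilon$, and then take $d$ with $\Pr(\Omega_1\cap\Omega_2)\ge0.9$. For some realization of the directions in $\Omega_1$, the event $\Omega_2$ has probability at least $0.9$ over the seed. For that instance the expected error is at least $0.9\,\mu\Delta R^2/7\ge\mu\Delta R^2/8$.\qed

\end{document}
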